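# Noise-Free Control of Analytic Systems from Episodes with Additive Noise: A Nearly Parametric Rate in Every State Dimension

Claude

*Autonomous unpublished manuscript*

*Abstract:* We study how to learn the optimal control of an ordinary differential equation from $n$ continuously observed episodes of the same system perturbed by additive Brownian noise. The state cannot be reset during an episode. The noise may be degenerate, so no episode need come close to the noise-free trajectory. We fix the horizon, the rank $k$ of the noise and the dimension of the action, and consider bounded controls that are Lipschitz in time. If the drift and reward are analytic, with a Lipschitz bound on a complex strip, local least squares in path space learns the value of every such control, and a nearly optimal control, with error $n^{-1/2+O(1/\log\log n)}$. The exponent $1/2$ is optimal, the bound does not depend on the state dimension, and the noiseless coordinates need not be observed. If the drift and reward are only Lipschitz and the state dimension is at least $k+3$, the minimax error has exact order $(\log n)^{-1/2}$, and no finite number of derivatives restores a polynomial rate. The main tool is an inequality that bounds a combination of iterated integrals at a Lipschitz path by its mean square over nearby Brownian paths.

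*Key words and phrases:* Degenerate diffusion, iterated integral, minimax rate, nonparametric smoothing, optimal control, reinforcement learning, Remez inequality.

## 1. Introduction

Continuous-time reinforcement learning (RL) usually treats noise as part of the system to be controlled. Jiang, Hu, Wang and Wu, cited below as Jiang et al., took a different view. For them, the system of interest is an ordinary differential equation (ODE), and a stochastic differential equation (SDE) is only a corrupted source of data about it. Their method runs the noisy simulator for several steps, averages the increments, and restarts the simulator from the averaged state. They show that the resulting values converge to the noise-free ones, and argue that removing noise calls for a new RL framework of this kind.

A simulator can be restarted from a chosen state. A physical system or a set of recorded episodes cannot. It is therefore natural to ask whether the noise can be removed from ordinary episodes, and at what statistical price.

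The difficulty is that the data may never visit the states that matter. Consider
$$dU_t=dW_t,\qquad dZ_t=(1-\cos U_t)\,dt,\qquad U_0=Z_0=0. \tag{1.1}$$
Without noise the state stays at the origin. With noise, $P(Z_{1/2}\le\rho)\le Ce^{-c/\rho}$. After time $1/2$, then, it is likely that none of $n$ episodes comes within $c/\log n$ of the noise-free state. Arguments based on coverage of the state space do not apply.

This paper answers the question for additive noise on a fixed horizon, with the rank of the noise and the dimension of the action held fixed. The benchmark is the best bounded control that is Lipschitz in time.

* **Analytic systems need no resets.** Under a Lipschitz bound on a complex strip, the noise-free value and a nearly optimal control can be learned with error $n^{-1/2+O(1/\log\log n)}$ (Theorem 2). The exponent is the parametric one, and the bound is the same in every state dimension. No ellipticity, bracket or controllability condition is used.
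* **For finitely smooth systems, resets can save exponentially many episodes.** Under the Lipschitz conditions of Jiang et al., the minimax error without resets has exact order $(\log n)^{-1/2}$, once there are three noiseless coordinates. With $s\ge2$ bounded derivatives, it is still at least of order $(\log n)^{-s}$ (Theorems 3 and 4).

Section 2 reviews earlier work, and Section 3 sets up the problem. Section 4 gives the method and its theory. Section 5 treats two examples, and Section 6 concludes. The proofs follow as Supplementary Materials.

## 2. Brief review of related work

### 2.1 Continuous-time learning

Doya (2000) developed temporal-difference learning for ODEs, and Jia and Zhou (2022) treated diffusions. Statistical guarantees for diffusions, such as those of Mou (2025, 2026) and Brogat-Motte, Bonalli and Rudi (2024), rely on ellipticity and concern the noisy system itself. Koltchinskii, Sakhanenko and Cai (2007) estimated a trajectory of an ODE from noisy values of its vector field, sampled throughout a domain. Mhammedi, Foster and Rakhlin (2024) studied the power of resets in discrete time. The fact behind (1.1), that a hypoelliptic density can vanish at the noise-free state, is classical (Ben Arous and Léandre, 1991).

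### 2.2 Regression on iterated integrals

Expansions in iterated integrals go back to Chen (1957) and Fliess (1981). They were used for learning by Levin, Lyons and Ni (2013), Bleistein et al. (2023) and Hanson and Raginsky (2024). Horvath et al. (2026) give approximation rates that are exponential under an analyticity condition. The preprint arXiv:2612.11727 gives a nearly parametric bound for signature ridge regression.

The regression guarantees in this literature concern inputs like the training inputs. We train on Brownian paths and must predict uniformly over Lipschitz paths, which form a null set of the training law. This step is Theorem 1, and it is the main new ingredient.

Theorem 1 is related to Remez inequalities for polynomials (Brudnyi and Ganzburg, 1973; Carbery and Wright, 2001). Its proof cancels Gaussian noise by adding imaginary noise. That device is known in measurement error theory (Stefanski, 1989), and is closely related to the formula of Hu and Meyer (1988).

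## 3. The continuous-time learning problem

### 3.1 The noisy and noise-free models

The state $X_t=(U_t,Z_t)\in\mathbb R^k\times\mathbb R^{d-k}$ starts at $0$, and the action is $\alpha_t\in\mathbb R^m$. For $t\in[0,1]$, the state and the cumulative reward $R_t$ obey
$$dU_t=b_1(X_t,\alpha_t)dt+dW_t,\quad dZ_t=b_2(X_t,\alpha_t)dt,\quad dR_t=r(X_t,\alpha_t)dt+\sigma_0dW^0_t. \tag{3.1}$$
Here $W$ and $W^0$ are independent Brownian motions, and $0\le\sigma_0\le1$.

Any SDE with a constant diffusion matrix of rank $k$, a fixed initial state and a fixed horizon takes this form after an affine change of state and time. The constants below then depend on the horizon and on the extreme nonzero singular values of that matrix.

Put $b=(b_1,b_2)$ and fix a discount rate $\beta\ge0$. The noise-free model and the value of a control $a$ are
$$\dot x_t=b(x_t,a_t),\quad x_0=0,\qquad V_0(a)=\int_0^1e^{-\beta t}r(x_t,a_t)\,dt. \tag{3.2}$$
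Let $\mathcal A_M$ be the set of $M$-Lipschitz controls $a:[0,1]\to[-1,1]^m$, and let $V_0^*=\sup_{\mathcal A_M}V_0$. The map $F=(b,r)$ is unknown. We write $|\cdot|$ for the Euclidean norm and $|\cdot|_\infty$ for the maximum norm.

**Assumptions**

(A1) $|F(0,0)|\le L$, and $F$ is $L$-Lipschitz on $\mathbb R^{d+m}$.

(A2) The restriction of $F$ to $\mathbb R^d\times[-2,2]^m$ has a holomorphic, $L$-Lipschitz extension to the $\kappa$-neighborhood of this set in $\mathbb C^{d+m}$.

Unless stated otherwise, positive constants $c$ and $C$ depend only on $(k,m,L,M,\kappa)$. They never depend on $d$. By Gronwall's inequality, (A1) gives $|\dot x_t|\le M_1:=L(1+\sqrt m)e^L$ for controls with values in $[-1,1]^m$.

**Remark 1.** An $M'$-Lipschitz feedback policy with values in $[-1,1]^m$ generates a control in $\mathcal A_{M'M_1}$. For $M\ge M'M_1$, our benchmark therefore dominates the finite-horizon version of the benchmark of Jiang et al.

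Suppose also that (A2) holds and that, on $[-1,1]^m$, $b$ is affine and $r$ is uniformly strongly concave in the action. An optimal measurable control then exists. By Pontryagin's principle, it maximizes a strongly concave function whose gradient is Lipschitz in $t$, so it is Lipschitz. In this case $V_0^*$ is the unrestricted optimal value once $M$ is large enough.

### 3.2 The data and the input path

We use $n$ independent episodes. In each, $\alpha$ is a Brownian motion started from $N(0,I_m)$ and independent of $(W,W^0)$. We observe $U$, $\alpha$ and $R$, but not $Z$. Only actions in $[-2,2]^m$ will be used, so the actuator may clip to this cube.

Put $q=k+m$, and call $Y=(U,\alpha)$ the *input path*. Write $f(y,z)$ for $b_2$ and $g(y,z)$ for $(b_1,r)$, with the arguments rearranged. For a continuous path $y$ in $\mathbb R^q$, let $Z_t(y)$ solve $\dot z_t=f(y_t,z_t)$ with $z_0=0$, and set
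$$h_t(y)=g(y_t,Z_t(y))=\big(h^{(1)}_t(y),h^{(2)}_t(y)\big)\in\mathbb R^k\times\mathbb R.$$
By (A1) and Gronwall's inequality,
$$|h_t(y)|\le C\big(1+\sup_{s\le t}|y_s|\big),\qquad |h_t(y)-h_t(y')|\le C\sup_{s\le t}|y_s-y'_s|. \tag{3.3}$$

The observation $O=(U,R)$ follows the regression model
$$dO_t=h_t(Y)\,dt+d\Xi_t,\qquad \Xi=(W,\sigma_0W^0). \tag{3.4}$$
The same $h$ determines the noise-free problem. If $u^a$ denotes the first $k$ coordinates of the solution of (3.2), then
$$u^a_t=\int_0^th^{(1)}_s(u^a,a)\,ds,\qquad V_0(a)=\int_0^1e^{-\beta t}h^{(2)}_t(u^a,a)\,dt. \tag{3.5}$$
Let $\mathcal U$ be the set of $M_1$-Lipschitz paths in $\mathbb R^k$ that start at $0$. It suffices to estimate $h$ on $\mathcal Y=\mathcal U\times\mathcal A_M$.

## 4. Nonparametric smoothing in path space

### 4.1 Tubes and features

Take integers $D\ge0$ and $N\ge\max\{36,4(M+M_1)^2\}$. Put $\tau=1/N$, $t_i=i\tau$ and $I_i=[t_i,t_{i+1})$ for $0\le i<N$.

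For $y\in\mathcal Y$, let $\gamma_i$ be a nearest point of the lattice $\sqrt\tau\,\mathbb Z^q$ to $y_{t_i}$, and call $\gamma(y)=(\gamma_i)_{i<N}$ the *center* of $y$. Consecutive $\gamma_i$ differ by at most one lattice step in each coordinate. Hence the set $\Gamma$ of all centers has at most $C^N$ elements. Our smoothing kernel is the indicator of a tube:
$$K^\gamma_t(y)=1\big\{|y_s-\gamma_{\lfloor Ns\rfloor}|_\infty\le5\sqrt\tau\ \text{ for all }s\le t\big\}.$$
Every $y\in\mathcal Y$ lies in the tube around its own center.

Let $\mathcal F_D$ be the linear span of the features
$$(t,y)\mapsto e_0(t,y_t)\int_{0<s_1<\dots<s_l<t}\ \prod_{j=1}^l1\{s_j\in I_{i_j}\}\,e_j(s_j,y_{s_j})\,ds. \tag{4.1}$$
Here $0\le l\le D$, $i_1\le\dots\le i_l$, and $e_0,\dots,e_l$ are monomials with $\sum_j\deg e_j\le D$. Counting the choices of blocks and exponents gives $\dim\mathcal F_D\le C^{N+D}$.

### 4.2 The learning procedure

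Define the seminorm
$$\|\psi\|_{\gamma,i}=\sup\{|\psi_t(y)|:t\in I_i,\ K_t^\gamma(y)=1\}.$$
By (3.3), there is a constant $H$, depending only on $(k,m,L,M)$, with $\|h\|_{\gamma,i}+1\le H$. Let $\mathcal N_{\gamma,i}$ be a $1/n$-net of the ball of radius $H$ in $\mathcal F_D^{k+1}$ for this seminorm. It can be chosen with $\log|\mathcal N_{\gamma,i}|\le C^{N+D}\log n$. Also fix finite $1/n$-nets of $\mathcal U$ and $\mathcal A_M$ in the uniform norm. Table 1 gives the procedure.

Table 1: Pseudo code for learning without resets.

| Step | Operation |
|---|---|
| Input | Episodes $(Y^j,O^j)$, $j\le n$, and integers $N$, $D$. |
| 1 | For each $\gamma$ and $i$, let $\hat\psi^{\gamma,i}$ minimize $\sum_j\int_{I_i}K^\gamma_t(Y^j)\{\lvert\psi_t(Y^j)\rvert^2dt-2\psi_t(Y^j)\cdot dO^j_t\}$ over $\psi\in\mathcal N_{\gamma,i}$. |
| 2 | For $y\in\mathcal Y$ and $t\in I_i$, set $\hat h_t(y)=\hat\psi^{\gamma(y),i}_t(y)$. |
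| 3 | Given $a$, let $\hat u^a$ minimize $\sup_t\lvert u_t-\int_0^t\hat h^{(1)}_s(u,a)ds\rvert$ over the net of $\mathcal U$. Set $\hat V(a)=\int_0^1e^{-\beta t}\hat h_t^{(2)}(\hat u^a,a)dt$. |
| 4 | Return a maximizer $\hat a$ of $\hat V$ over the net of $\mathcal A_M$. |

### 4.3 Asymptotic theory

Let $\mathbb W$ be the law of a Brownian motion in $\mathbb R^q$ started from $(0,\alpha_0)$, where $\alpha_0\sim N(0,I_m)$. The first theorem does not involve the unknown system.

**Theorem 1.** *There is a constant $C$, depending only on $q$, with the following property. For all $N$ and $D$ as in Section 4.1, all $\psi\in\mathcal F_D$, all $t\in[0,1)$ and all $y\in\mathcal Y$,*
$$\psi_t(y)^2\le C^{N+D}\,E_{\mathbb W}\big[K_t^{\gamma(y)}(Y)\,\psi_t(Y)^2\big].$$

**Remark 2.** Two aspects of this inequality are essential for us. The expectation is restricted to the tube, which is where $h$ can be approximated. The constant grows only exponentially in $D$. With $N=D$, the approximation error is at most $(C/\sqrt D)^{D}$, so a constant of size $D^{cD}$ would spoil the exponent of the rate.

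We measure the error of the procedure by
$$\mathrm{Err}_n=\sup_{a\in\mathcal A_M}|\hat V(a)-V_0(a)|+|\hat V(\hat a)-V_0^*|+\{V_0^*-V_0(\hat a)\}.$$

**Theorem 2.** *Assume (A1) and (A2), and take $N=D=\lceil2\log n/\log\log n\rceil$. There are $C$ and $n_0$, depending only on $(k,m,L,M,\kappa)$, such that for every $d$ and every $n\ge n_0$, with probability at least $1-1/n$,*
$$\mathrm{Err}_n\le n^{-1/2+C/\log\log n}.$$

**Theorem 3.** *Assume only (A1). There are $c$, $C$ and $n_0$, depending only on $(k,m,L,M)$, such that the following holds with $D=0$ and $N=\lfloor c\log n\rfloor$. For every $d$ and every $n\ge n_0$, with probability at least $1-1/n$,*
$$\mathrm{Err}_n\le C(\log n)^{-1/2}.$$

Since $\mathrm{Err}_n$ is bounded, both results also hold in expectation.

For the lower bounds, we allow a stronger learner. It runs $n$ episodes of (3.1), chooses its actions adaptively, and sees the whole state and the reward. It returns an estimate $\tilde V$ and a control $\tilde a$ with values in $[-1,1]^m$. For a class of models, let $\mathcal R_n$ denote either of the minimax risks
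$$\inf\sup E|\tilde V-V_0^*|\qquad\text{or}\qquad\inf\sup E\{V_0^*-V_0(\tilde a)\}.$$

**Theorem 4.** *Let $k,m\ge1$, $d\ge k+3$, $L\ge3$ and $\kappa\le1/2$. The following hold for all large $n$, with $c>0$ depending only on $\beta$ and, in (iii), on $s$.*

*(i) Over the models satisfying (A1) and (A2), $\mathcal R_n\ge cn^{-1/2}$.*

*(ii) Over the models satisfying (A1), $\mathcal R_n\ge c(\log n)^{-1/2}$.*

*(iii) Let $s\ge2$ be an integer. Over the models satisfying (A1) whose partial derivatives of orders $1,\dots,s$ are bounded by $L$, $\mathcal R_n\ge c(\log n)^{-s}$.*

*Parts (ii) and (iii) remain true if the learner returns a feedback controller that observes the noise-free system as it runs.*

**Remark 3.** The models used for (ii) and (iii) are smooth and have a known, bounded reward. They meet the conditions that Jiang et al. place on the drift, diffusion and reward. A learner that can reset the state tells them apart with a number of runs that is a power of $\log n$; see Section S4. Resets thus give an exponential saving on these models. On the analytic class, Theorem 2 already attains the parametric exponent without them.

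## 5. Two examples

### 5.1 The pendulum

In the swing-up task of Jiang et al., the noise and the torque act on the angular velocity, and the angle is a noiseless coordinate. Thus $k=m=1$. Following the form of their policy, write the torque as $(2\alpha_{\max}/\pi)\arctan(\lambda a)$ for a fixed $\lambda>0$. Their action cost becomes a multiple of $\log(1+\lambda^2a^2)$, and (A1) and (A2) hold.

Theorem 2 therefore applies on a fixed horizon from a fixed initial state, without observing the angle. It also applies to a chain of pendulums at rest, with uniformly bounded linear couplings between neighbors, that is driven and perturbed at one end. If the reward depends on a fixed number of them, the bound does not depend on the length of the chain.

### 5.2 State-dependent noise

Theorem 2 cannot be extended to general state-dependent noise. Start at the origin, and let
$$dU_t=dW_t,\qquad dZ_t=-\tfrac12\cos U_t\,dt-\sin U_t\,dW_t,\qquad r=\theta\sin(z+1-\cos u),$$
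with unknown $\theta=\pm1$. By Itô's formula, $Z_t=\cos U_t-1$. The reward therefore vanishes in every episode, and the data carry no information about $\theta$. Deleting the $dW$ terms gives $u_t=0$ and $z_t=-t/2$, with reward $-\theta\sin(t/2)$. All coefficients are bounded and analytic, yet the noise-free value is not identifiable without resets.

## 6. Concluding remarks

For additive noise of fixed rank, the cost of removing the noise depends sharply on smoothness. Analytic systems can be learned from ordinary episodes at the parametric exponent, whatever the state dimension. Lipschitz systems can in general be learned only at a logarithmic rate, and then the reset framework of Jiang et al. gives a real advantage.

The results are statistical and asymptotic. The searches in Table 1 are exhaustive, and the threshold $n_0$ in our proof of Theorem 2 is doubly exponential in $L$. We assume continuous observation and a finite horizon. We have not determined whether the factor $n^{C/\log\log n}$ is necessary, or whether the exponent in Theorem 4(iii) is attained.

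## Supplementary Materials

### S1. Proof of Theorem 1

In this section, constants depend only on $q$.

**Lemma 1.** *Let $Q$ be a polynomial of degree at most $j$ on $\mathbb R^p$, and let $S$ be a convex body with its uniform probability measure. Then $\sup_S|Q|\le C_0^{j+p}\|Q\|_{L^2(S)}$, where $C_0$ is absolute.*

*Proof.* For a univariate polynomial $P$ of degree at most $j$, the Legendre expansion on $[1/2,1]$ gives $|P(0)|\le C^{j+1}\int_{1/2}^1|P|$. Fix $x_0\in S$, apply this to $P(\lambda)=Q(x_0+\lambda(x-x_0))$, and average over $x\in S$. For $\lambda\in[1/2,1]$, the map $x\mapsto x_0+\lambda(x-x_0)$ sends $S$ into $S$ and has Jacobian at least $2^{-p}$. ∎

**Lemma 2.** *For $i\le J$, let $(\Omega_i,\nu_i)$ be a probability space with a marked point $\omega_i$. Let $\mathcal P^i_0\subset\mathcal P^i_1\subset\cdots$ be finite-dimensional spaces of square-integrable functions on $\Omega_i$. Suppose that, for some $K\ge1$,*
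$$|P(\omega_i)|\le K^{j+1}\|P\|_{L^2(\nu_i)}\quad\text{for all }P\in\mathcal P^i_j.$$
*Then every $P\in\sum_{j_1+\dots+j_J\le j}\bigotimes_i\mathcal P^i_{j_i}$ satisfies*
$$|P(\omega_1,\dots,\omega_J)|\le(2K)^{j+J}\|P\|_{L^2(\otimes\nu_i)}.$$

*Proof.* By hypothesis, evaluation at $\omega_i$ is well defined on the image of $\mathcal P^i_j$ in $L^2(\nu_i)$. Let $\mathcal H^i_j$ be the orthogonal complement of $\mathcal P^i_{j-1}$ in $\mathcal P^i_j$, with $\mathcal P^i_{-1}=\{0\}$. The spaces $\bigotimes_i\mathcal H^i_{j_i}$ with $\sum_i j_i\le j$ are mutually orthogonal, and there are at most $2^{j+J}$ of them. On each, evaluation has norm at most $K^{j+J}$. The Cauchy–Schwarz inequality completes the proof. ∎

For paths $w:[0,1]\to\mathbb R^q$, let $\mathcal P_j$ be the span of the functionals
$$w\mapsto\int_{0<s_1<\dots<s_l<1}\prod_{i=1}^le_i(s_i,w_{s_i})\,ds,\qquad l+\sum_i\deg e_i\le j,$$
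where the $e_i$ are monomials and $l=0$ gives the constants. Call $w$ *admissible* if $w_0=w_1=0$ and each coordinate is $1$-Lipschitz. Let $B$ be a standard Brownian bridge in $\mathbb R^q$.

**Lemma 3.** *If $P\in\mathcal P_j$ and $w$ is admissible, then $|P(w)|\le C^{j+1}\|P(B)\|_2$.*

*Proof.* Write $B_s=W_s-sW_1$, where in this proof $W$ is $q$-dimensional. Let $f_0,\dots,f_j$ be the symmetric Wiener chaos kernels of $P(B)$. The kernel $f_p$ is defined on $[0,1]^p$ and has $q^p$ components, and
$$\|P(B)\|_2^2=\sum_pp!\,\|f_p\|_2^2.$$
For a Cameron–Martin path $\eta$, put
$$\eta^\circ_s=\eta_s-s\eta_1=\int_0^1(1\{v\le s\}-s)\dot\eta_v\,dv.$$
The Cameron–Martin formula gives
$$EP(B+\eta^\circ)=\sum_{p\le j}\langle f_p,\dot\eta^{\otimes p}\rangle. \tag{S.1}$$
Both sides are polynomial in $\eta$, so (S.1) also holds for complex $\eta$.

We claim that each component of $f_p$ is a polynomial of degree at most $j$ on the simplex $v_1<\dots<v_p$. To see this, expand the monomials on the left of (S.1). The covariance of $B$ is $s(1-s')$ for $s\le s'$. So the mean of a product of coordinates of $B$ at ordered times is a polynomial in those times, of degree at most the number of factors. Each factor $\eta^\circ_s$ contributes $1\{v\le s\}-s$ to the kernel.

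Now fix the order of the $v$'s, and split the integral over $s_1,\dots,s_l$ according to how the $s$'s and $v$'s interlace. Each part is a polynomial in $v$ of degree at most $l+\sum_i\deg e_i$. Symmetrization preserves this property, which proves the claim. Lemma 1 on the simplex, together with symmetry, now gives
$$\|f_p\|_\infty\le C^{j}\|f_p\|_2\le C^{j}\|P(B)\|_2/\sqrt{p!}. \tag{S.2}$$

Let $W'$ be an independent copy of $W$, with bridge $B'$. All moments of $B+\mathrm iB'$ of positive order vanish, so $P(w)=EP(w+B+\mathrm iB')$. Let $W^J$ be the piecewise linear interpolation of $W'$ with mesh $1/J$. It converges to $W'$ uniformly, in every $L^p$. Hence (S.1) yields
$$P(w)=\lim_{J\to\infty}\sum_{p\le j}E\big\langle f_p,(\dot w+\mathrm i\dot W^J)^{\otimes p}\big\rangle.$$

The covariance of each coordinate of $\dot W^J$ is nonnegative and has integral $1$ over $[0,1]^2$. Also, $|\dot w|_\infty\le1$. By Wick's formula, the $p$th term is therefore at most $q^p\|f_p\|_\infty$ times the number of partial pairings of $p$ points. That number is
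$$\sum_i\binom p{2i}(2i-1)!!\le2^p\sqrt{p!}.$$
The factorial cancels against (S.2), and summing over $p$ proves the lemma. ∎

**Splitting a path.** Given a partition $s_0<\dots<s_J$ with lengths $\delta_i=s_{i+1}-s_i$, encode a path $y$ by its *nodes* $y_{s_i}$ and its *rescaled bridges*
$$w^i_v=\delta_i^{-1/2}\{y_{s_i+v\delta_i}-(1-v)y_{s_i}-vy_{s_{i+1}}\},\qquad v\in[0,1].$$
For a Brownian motion or a Brownian bridge, the $w^i$ are independent standard bridges, independent of the nodes. If $y$ is $\Lambda$-Lipschitz, then $w^i$ is $2\Lambda\sqrt{\delta_i}$-Lipschitz.

An iterated integral is a sum of products of iterated integrals over the pieces. On piece $i$, the path $y$ is a polynomial of degree two in $v$, $w^i_v$ and the nodes. Consequently, an iterated integral with $l+\sum\deg e_i\le j$ is a linear combination of products
$$Q(\text{nodes})\prod_iP_i(w^i),\qquad P_i\in\mathcal P_{j_i},\quad\deg Q+\sum_ij_i\le2j. \tag{S.3}$$

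Let $\nu$ be the law of $B$ conditioned on $\sup_s|B_s|_\infty\le2$.

**Lemma 4.** *If $P\in\mathcal P_j$ and $w$ is admissible, then $|P(w)|\le C^{j+1}\|P\|_{L^2(\nu)}$.*

*Proof.* Split $[0,1]$ into $J=J_0(j+1)$ equal pieces, where $J_0\ge4$ is chosen below. Define a law $\mu$ on paths that vanish at $0$ and $1$ as follows. The interior node at $i/J$ is uniform on the cube of half-width $J^{-1/2}$ centered at $w_{i/J}$. The rescaled bridges are standard. All of these are independent.

Under $\mu$, consecutive nodes differ by at most $3J^{-1/2}$ in each coordinate. Comparing the uniform and Gaussian densities of the nodes gives $\mu\le C^J\,\mathrm{Law}(B)$.

The rescaled bridges of $w$ are admissible. We may thus apply Lemma 2 to (S.3), using Lemma 1 for the nodes and Lemma 3 for the bridges. This gives
$$P(w)^2\le C^{j+J}E_\mu P^2.$$

Let $G$ be the event that every coordinate of every rescaled bridge is bounded by $\sqrt J$. It is independent of the nodes, and $\mu(G^c)\le2qJe^{-2J}$. Given the nodes, $P$ lies in the sum of the Wiener chaoses of order at most $j$. For such variables, hypercontractivity states that $\|P\|_4\le3^{j/2}\|P\|_2$ (Janson, 1997, Theorem 5.10). Hence
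$$E_\mu[P^21_{G^c}]\le3^j(2qJe^{-2J})^{1/2}E_\mu P^2\le\tfrac12E_\mu P^2,$$
provided $J_0$ is large enough in terms of $q$.

On $G$, each coordinate of the path is bounded by $1/2+J^{-1/2}+1\le2$. Therefore
$$E_\mu P^2\le2E_\mu[P^21_G]\le2C^J\|P\|^2_{L^2(\nu)}.$$
Since $J=J_0(j+1)$, the lemma follows. ∎

*Proof of Theorem 1.* Let $t\in I_i$. Split $[0,t]$ at $t_0,\dots,t_i,t$, omitting the last piece if $\delta=t-t_i$ is zero. Define a law $\mu$ on paths over $[0,t]$ by the following independent choices.

* For $j\le i$, the node $Y_{t_j}$ is uniform on the cube of half-width $\sqrt\tau$ centered at $y_{t_j}$. For $j=0$, only the action coordinates are random.
* The increment $Y_t-Y_{t_i}$ is uniform on the cube of half-width $\sqrt\delta$ centered at $y_t-y_{t_i}$.
* Each rescaled bridge has law $\nu$.

By the lower bound on $N$, the path $y$ moves by at most $\sqrt{\delta'}/2$ on a piece of length $\delta'$, and its rescaled bridges are admissible. Under $\mu$, the increment of each coordinate over such a piece is at most $3\sqrt{\delta'}$. Comparing densities costs a factor $C$ for each piece and a factor $C\tau^{-m/2}$ for the initial action. Thus $\mu\le C^N\mathbb W$ on paths over $[0,t]$.

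Under $\mu$, the nodes at both ends of piece $j$ are within $3\sqrt\tau$ of $\gamma_j(y)$ in the maximum norm. The bridge adds at most $2\sqrt\tau$. So $K^{\gamma(y)}_t=1$ almost surely under $\mu$.

By (4.1), $\psi_t$ has the form (S.3) with total degree at most $4D$, and $\mu$ has at most $2N+1$ factors. Lemmas 1, 2 and 4 now give
$$\psi_t(y)^2\le C^{N+D}E_\mu\psi_t^2\le C^{N+D}\,C^N\,E_{\mathbb W}[K_t^{\gamma(y)}\psi_t^2].\qquad∎$$

### S2. Approximation on a tube

**Lemma 5.** *Assume (A1) and (A2). There are constants $C$ and $N_0$ such that, for all $N\ge N_0$ and all $D$, $\gamma$ and $i$, some $\psi^*\in\mathcal F_D^{k+1}$ satisfies*
$$\|\psi^*-h\|_{\gamma,i}\le\eta_*:=(C/\sqrt N)^{D+1}.$$
*For $D=0$, assumption (A1) suffices.*

*Proof.* Let $\varphi^j_s$ be the flow of $\dot z=f(\gamma_j,z)$, and put
$$\Psi_j(s,v)=\varphi^j_s\circ\varphi^{j-1}_\tau\circ\dots\circ\varphi^0_\tau(v).$$
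For $D=0$, take the constant $\psi^*=g(\gamma_i,\Psi_i(0,0))$ and apply Gronwall's inequality.

Now assume (A2). All actions in the tube lie in $[-2,2]^m$. The points $\Psi_j(0,0)$ are real and bounded by $C$, and $|\Psi_j(0,v)-\Psi_j(0,0)|\le e^L|v|$ for small complex $v$. Picard iteration in complex time then gives a constant $\epsilon\in(0,\kappa/2)$ such that, for $|s|,|v|<\epsilon$, the map $\Psi_j$ is holomorphic and
$$|\Psi_j|\le C,\qquad|\mathrm{Im}\,\Psi_j|<\kappa/2,\qquad\|(\partial_v\Psi_j)^{-1}\|\le C.$$
The last bound holds because the inverse Jacobian solves a linear equation whose coefficient has operator norm at most $L$. None of these bounds involves $d$.

Define
$$A_j(s,w,v)=(\partial_v\Psi_j)^{-1}\{f(\gamma_j+w,\Psi_j)-f(\gamma_j,\Psi_j)\},\qquad G(s,w,v)=g(\gamma_i+w,\Psi_i),$$
with each $\Psi$ evaluated at $(s,v)$. Both maps are holomorphic for $|s|,|w|,|v|<\epsilon$, where $|A_j|\le C|w|$ and $|G|\le C$.

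Fix $t\in I_i$ and a path $y$ with $K^\gamma_t(y)=1$. For $s\in I_j$, put $w_s=y_s-\gamma_j$, so that $|w_s|\le C/\sqrt N$ for $s\le t$. For complex $\lambda$, let $v^\lambda$ be the continuous solution of
$$\dot v^\lambda_s=A_j\big(\lambda(s-t_j),\lambda w_s,v_s^\lambda\big)\quad\text{for }s\in I_j,\qquad v^\lambda_0=0.$$
If $c$ is small enough and $|\lambda|\le c\sqrt N$, the solution exists on $[0,t]$, satisfies $|v^\lambda|<\epsilon/2$, and is holomorphic in $\lambda$. On that disc,
$$\Phi(\lambda)=G\big(\lambda(t-t_i),\lambda w_t,v^\lambda_t\big)$$
is therefore holomorphic and bounded by $C$.

Choose $N_0$ so that $c\sqrt{N_0}\ge2$. Differentiation shows that $\Psi_j(s-t_j,v^1_s)$ solves the equation for $Z_s(y)$. Hence $\Phi(1)=h_t(y)$. Let $\psi^*_t(y)$ be the sum of the Taylor coefficients of $\Phi$ at $0$ of orders $0,\dots,D$. Cauchy's estimates give the stated error bound.

It remains to show that $\psi^*\in\mathcal F_D^{k+1}$. Write $v^\lambda=\sum_{p\ge1}\lambda^pv^{(p)}$, and recall that $A_j$ vanishes at $w=0$. On $I_j$, the derivative $\dot v^{(p)}_s$ is thus a linear combination of products of the following factors:

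* one monomial in $(s-t_j,w_s)$, of degree $p_0\ge1$;
* coordinates of $v_s^{(p_1)},v_s^{(p_2)},\dots$, where $p_0+p_1+\dots=p$.

The coefficients depend on the model, on $\gamma$ and on $j$, but not on $s$ or $y$. A product of iterated integrals is a sum of iterated integrals with the same factors. By induction, each coordinate of $v^{(p)}$ is a combination of iterated integrals with at most $p$ integrations and total degree at most $p$. Substituting into the Taylor series of $G$ gives features of the form (4.1). ∎

### S3. Proofs of Theorems 2 and 3

Take $n$ so large that Lemma 5 applies and $\eta_*\le1$. Then $\|\psi^*\|_{\gamma,i}\le H$. For a new, independent episode, write
$$\|\psi\|_P^2=E\int_{I_i}K_t^\gamma(Y)|\psi_t(Y)|^2dt,\qquad p_{\gamma,i}=E\int_{I_i}K^\gamma_t(Y)\,dt\le1.$$

*Step 1: least squares.* Fix $\psi\in\mathcal N_{\gamma,i}$, and put
$$S=\int_{I_i}K^\gamma_t|\psi_t-h_t|^2dt\le4H^2.$$
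By (3.4), the contrast of $\psi$ minus the contrast of $h$ in one episode is
$$\ell=S-2\int_{I_i}K^\gamma_t(\psi_t-h_t)\cdot d\Xi_t.$$
The stochastic integral has quadratic variation at most $S$. The exponential martingale and the Cauchy–Schwarz inequality give, for every real $\lambda$,
$$Ee^{\lambda\ell}\le\big(Ee^{(2\lambda+8\lambda^2)S}\big)^{1/2}.$$
Because $S$ is bounded, there is a constant $\lambda_0>0$ with
$$Ee^{\lambda_0\ell}\le e^{2\lambda_0ES},\qquad Ee^{-\lambda_0\ell}\le e^{-\lambda_0ES/2}.$$

We apply Chernoff's bound and a union bound over $\gamma$, $i$ and $\psi$. With probability at least $1-1/n$, all sample means $\bar\ell$ satisfy
$$\tfrac12\|\psi-h\|_P^2-\Delta\le\bar\ell\le2\|\psi-h\|_P^2+\Delta,\qquad\Delta=C^{N+D}n^{-1}\log n.$$
We work on this event from now on. Compare $\hat\psi=\hat\psi^{\gamma,i}$ with the point of the net nearest to $\psi^*$, and use the triangle inequality. This gives
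$$\|\hat\psi-\psi^*\|_P^2\le C(\eta_*+1/n)^2p_{\gamma,i}+C\Delta. \tag{S.4}$$

*Step 2: change of measure.* By (3.3), the drift of $U$ has linear growth. Girsanov's theorem therefore applies (Karatzas and Shreve, 1991, Section 3.5). The law of $Y$ up to time $t$ has density
$$\Lambda_t=\exp\Big(\int_0^th^{(1)}_s\cdot dU_s-\tfrac12\int_0^t|h_s^{(1)}|^2ds\Big)$$
with respect to $\mathbb W$. On $\{K^\gamma_t=1\}$, we may insert $K^\gamma_s$ in both integrals. The stochastic integral then has bounded quadratic variation, so
$$\mathbb W(K^\gamma_t=1,\ \Lambda_t<e^{-x})\le e^{-cx^2}\quad\text{for }x\ge C.$$
Let $G$ be a functional of the path up to time $t$ with $0\le G\le G_0$ on the tube. For $x\ge C$, it follows that
$$E_{\mathbb W}[K^\gamma_tG]\le e^xE[K^\gamma_tG]+G_0e^{-cx^2}. \tag{S.5}$$

*Step 3: the error on $\mathcal Y$.* Put
$$\mathcal E=\sup_{y\in\mathcal Y}\int_0^1|\hat h_t(y)-h_t(y)|\,dt.$$

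Consider first Theorem 2. Fix $y\in\mathcal Y$, and let $\gamma=\gamma(y)$. Apply Theorem 1 to each coordinate of $\hat\psi-\psi^*$. Then apply (S.5) with $x=C\sqrt{\log n}$, and finally (S.4). The result is
$$\int_{I_i}|\hat\psi_t(y)-\psi_t^*(y)|^2dt\le C^{N+D}e^{C\sqrt{\log n}}\big(\eta_*^2+n^{-1}\log n\big).$$
Also $|\psi^*_t(y)-h_t(y)|\le\eta_*$, because $y$ lies in its own tube.

With the stated $N=D$, we have $\log N\ge\frac12\log\log n$ for large $n$. Hence $N^{-N/2}\le n^{-1/2}$ and $\eta_*\le C^Nn^{-1/2}$. Every remaining factor is at most $\exp(C\log n/\log\log n)$. Summing over $i$ gives
$$\mathcal E\le n^{-1/2+C/\log\log n}.$$

Consider next Theorem 3. Theorem 1 with $\psi=1$ gives $\mathbb W(K_t^\gamma=1)\ge C^{-N}$. Inequality (S.5), with $G=1$ and $x$ a large multiple of $\sqrt N$, then gives $p_{\gamma,i}\ge C^{-N}$ for a larger $C$. Since $D=0$, the difference $\hat\psi-\psi^*$ is a constant vector. So (S.4) yields
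$$|\hat\psi-\psi^*|^2\le C/N+C^Nn^{-1}\log n.$$
With $N=\lfloor c\log n\rfloor$ and $c$ small, we obtain $\mathcal E\le C(\log n)^{-1/2}$.

*Step 4: planning.* Fix $a\in\mathcal A_M$. Call $\sup_t|u_t-\int_0^th_s^{(1)}(u,a)ds|$ the *defect* of $u$. It differs by at most $\mathcal E$ from the criterion in Step 3 of Table 1.

By (3.3) and (3.5), the point of the net nearest to $u^a$ has defect at most $C/n$. So $\hat u^a$ has defect at most $2\mathcal E+C/n$. Gronwall's inequality gives
$$\sup_t|\hat u^a_t-u^a_t|\le C(\mathcal E+1/n).$$
By (3.3) and (3.5) again, $|\hat V(a)-V_0(a)|\le C(\mathcal E+1/n)$, uniformly in $a$.

Finally, $V_0$ is Lipschitz in the uniform norm, so its maximum over the net of $\mathcal A_M$ is within $C/n$ of $V_0^*$. Thus $\mathrm{Err}_n\le C(\mathcal E+1/n)$, which proves both theorems. ∎

### S4. Proof of Theorem 4

It suffices to treat $k=m=1$ and $d=4$, since further coordinates can be given zero drift and further actions no effect. The state is $(U,Z,\vartheta,v)$, and
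$$dU_t=\theta\eta\,\zeta(Z_t,\vartheta_t)\,dt+dW_t,\quad dZ_t=\ell(U_t)\,dt,\quad d\vartheta_t=dt,\quad dv_t=\alpha_t\,dt.$$
The reward is $r=\sin U\sin v$. Only $\theta\in\{-1,0,1\}$ is unknown. When $\theta=0$, the choices below give $u\equiv0$ and $V_0^*=0$.

*Part (i).* Take $\zeta=1$, $\ell=0$ and $\eta=1/(2\sqrt n)$. Assumptions (A1) and (A2) hold. For any learner, Girsanov's theorem bounds the Kullback–Leibler divergence between two values of $\theta$ by $2n\eta^2=1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

Without noise, $u_t=\theta\eta t$. For $\theta=\pm1$, the control $a\equiv\theta$ shows that $V_0^*\ge c\eta$. The values of any fixed control under $\theta=1$ and $\theta=-1$ sum to zero, so its two regrets sum to at least $2c\eta$. The two-point argument, with $\theta\in\{0,1\}$ for the value and $\theta=\pm1$ for the regret, proves (i).

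*Parts (ii) and (iii).* Split $[0,1/2]$ into $J$ intervals of length $\delta=1/(2J)$. Take
$$\ell(u)=\sqrt{\sin^2(u/2)+\delta}-\sqrt\delta\ \text{ in (ii)},\qquad\ell(u)=1-\cos u\ \text{ in (iii)}.$$
In both cases $0\le\ell\le2$, and $\ell(u)\le|u|/2$ for $|u|\le1$. At distance at least $\sqrt\delta$ from $2\pi\mathbb Z$, we have $\ell\ge\ell_0$. Here $\ell_0=c\sqrt\delta$ in (ii), and $\ell_0=c\delta$ in (iii).

For small $\delta$ and any starting point, $W$ keeps this distance throughout the second half of an interval with probability at least an absolute constant $p_0>0$. Put $\rho=p_0\ell_0/8$. The Markov property and Hoeffding's inequality give
$$P\Big(\int_0^{1/2}\ell(W_t)\,dt<\rho\Big)\le e^{-p_0^2J/2}. \tag{S.6}$$
Choose $J=\lceil2p_0^{-2}\log(2n)\rceil$, so that the right side is at most $1/(2n)$.

Let $\chi$ and $\varphi$ be smooth functions with values in $[0,1]$ such that:

* $\chi=0$ on $(-\infty,1/2]$ and $\chi=1$ on $[3/4,\infty)$;
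* $\varphi=1$ on $[-1/2,1/2]$ and $\varphi=0$ outside $(-1,1)$.

Set
$$\zeta(z,\vartheta)=\chi(\vartheta)\varphi(z/\rho),\qquad\eta=c_s\rho^s,$$
with $s=1$ in (ii). For small $c_s\le1$, all three models belong to the stated class. Moreover, $\eta$ has order $(\log n)^{-1/2}$ in (ii) and $(\log n)^{-s}$ in (iii).

Run the learner in the three models with the same Brownian motions and the same internal randomness. On $[0,1/2]$ we have $U=W$, whatever the actions. The coordinate $Z$ is nondecreasing, so $\zeta$ vanishes throughout any episode with $Z_{1/2}\ge\rho$. By (S.6), with probability at least $1/2$ this happens in all $n$ episodes. On that event, the data and the learner's output are the same in the three models.

Without noise, $|u_t|\le\eta\le\rho$, and hence $z_t\le\rho/2$. It follows that $u_t=\theta\eta\int_0^t\chi$. For $\theta=1$, the control $a\equiv1$ gives $V_0^*\ge c\eta$. Comparing with $\theta=0$ proves the bound for the value.

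For the regret, the noise-free systems with $\theta=\pm1$ are identical up to time $1/2$. Any given control or feedback controller thus reaches the same $v_{1/2}$ in both. For one of the two signs, $\theta v_{1/2}\le0$, and so $\theta v_t\le t-1/2$ for $t\ge1/2$. Compared with $a\equiv\theta$, the loss is at least
$$\int_{1/2}^1e^{-\beta t}\sin|u_t|\,\{\sin t-\sin(t-1/2)\}\,dt\ge c\eta.$$
The two expected regrets therefore sum to at least $c\eta/2$. This proves (ii) and (iii). ∎

To verify Remark 3, reset the state to $(0,0,3/4,0)$ and run for time $\rho/4$. Then $Z\le\rho/2$ throughout, so the drift of $U$ is exactly $\theta\eta$. Averaging $C/(\rho\eta^2)$ such runs identifies $\theta$ with probability at least $0.99$, and this number is of the order of a power of $\log n$.
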